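# Limits of Online Missing Data Recovery in Synchrophasor Measurements: The Worst-Case Erasure Tolerance of OLAP with Long Windows

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gao et al. proved that block matrix completion recovers low-rank synchrophasor data from correlated erasures, even when almost all entries are missing. We show how far such guarantees extend to their online algorithm, OLAP. We consider incoherent rank-$r$ data with bounded condition number, many channels, a window much longer than the erasure bursts, and a rank threshold small enough to detect rank $r$. With high probability, small errors remain small if the erasure rate is below $1/(1+\sqrt{r+2.2})$. For every $r\ge2$ and every rate between $1/(1+\sqrt r)$ and one, we construct data on which an arbitrarily small initial error grows exponentially to a constant relative error. This happens even with independent erasures, and even if only one channel loses data. The conditioning of the example depends on the rank and the rate. Under the corresponding assumptions, exponential forgetting tolerates every rate below $1/2$ at every rank.**

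***Index Terms*—low rank, missing data, phasor measurement unit, subspace tracking, stability.**

## I. Introduction

Phasor measurement units (PMUs) report voltage and current phasors thirty or more times per second, and some of the reports never reach the operator. A matrix of such measurements is nearly low-rank, so its missing entries (erasures) can be inferred from the others.

Gao et al. [4] developed this approach in two forms. For blocks of data, they proved that information cascading matrix completion (ICMC) [8] succeeds under temporally correlated and channel-correlated erasures, even when the erasure rate tends to one. For real-time use, they proposed the online algorithm OLAP. It fits each new sample to the dominant subspace of the last $w$ samples, fills in the erasures, and stores the completed sample in the window. OLAP was tested at erasure rates up to 40%, but no guarantee was given. The difficulty is feedback, since the algorithm later treats its own estimates as measurements.

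Konstantinopoulos et al. [7] interpreted fixed-rank OLAP as a data-driven filter and studied its numerical stability through the singular values and vectors of the data matrix. Guarantees for other subspace trackers are surveyed in [1]. The mini-batch method of [9] also reuses completed samples. Its guarantee allows subspace changes, but it assumes coefficients that are independent over time and a missing fraction of $O(1/r)$ per sample. PMU signals are far from independent over time, and we allow deterministic signals. Related feedback occurs in regression retrained on its own outputs [5]. Our upper bound on error growth follows the energy viewpoint of Hassibi and Kailath [6], who bounded the worst-case gain of recursive least squares. To our knowledge, the erasure rate at which OLAP loses stability has not been determined before.

This paper makes three contributions.

1. We construct rank-$r$ data on which OLAP, with a long window and a small enough rank threshold, is unstable at any given erasure rate between $1/(1+\sqrt r)$ and one, for $r\ge2$.
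2. We show that this example is almost the worst possible. For incoherent, well-conditioned data with many channels and long windows, OLAP is locally stable below $1/(1+\sqrt{r+2.2})$ in both erasure models of [4]. The two bounds differ by $O(r^{-3/2})$.
3. We identify the role of the window. Exponential forgetting removes the dependence on rank. Bursts comparable to the window can destroy the guarantee at any positive rate, already at rank two.

Section II derives the error recursion. Section III proves the guarantee, and Section IV constructs the unstable examples. Section V evaluates the results at parameter values used in [4], and Section VI discusses what remains open.

## II. Error Propagation in Online Recovery

### A. Data model and erasure model

There are $n$ channels. The true sample at instant $t\ge-w$ is $x_t=Ua_t$, where $U\in\mathbb C^{n\times r}$ has orthonormal columns and $a_t\in\mathbb C^r$. Let $\dagger$ denote conjugate transpose, and put
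$$G_t=\sum_{s=t-w}^{t-1}a_sa_s^\dagger,\qquad t\ge0 .$$
We call the stream *$(\mu,\gamma)$-regular* if every row of $U$ has squared norm at most $\mu/n$ and, for all $t$,
$$\|a_t\|\le1,\qquad G_t\succeq\frac w\mu I,\qquad \lambda_{\min}(G_t)\ge\gamma^2\lambda_{\max}(G_t).$$
As in [4], it is *non-degenerate* if any $r$ rows of $U$, and any $r$ of the vectors $a_t$, are linearly independent.

The measurement is $x_t+u_t$, where $u_t$ is a deterministic error. The initial window $t<0$ is fully observed. At $t\ge0$ only the channels in a set $\Psi=\Psi_t$ are observed, and OLAP proceeds as follows.

1. It computes the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of the matrix whose columns are the last $w$ completed samples.
2. It finds the smallest $\hat r$ with $\sigma_{\hat r+1}\le\gamma_{\rm err}\sigma_1$.
3. It fits the observed entries by least squares on the first $\hat r$ left singular vectors, and fills the erasures with the fitted values.

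We assume $0<\gamma_{\rm err}<\gamma$ throughout. Write the completed sample as $x_t+e_t$, and put
$$\eta_t^2=\frac1w\sum_{s=t-w}^{t-1}\|e_s\|^2 .$$

We call the erasures *$(\delta,\tau,d)$-correlated* if:

- each entry is erased with probability at most $\delta<1$;
- the PMUs have at most $d$ channels each and lose data independently of one another;
- $\Psi_t$ is independent of $(\Psi_s)_{s\le t-\tau}$.

This includes both models of [4]. In the *temporal model*, a burst of length $\tau$ starts in a given channel at each instant $t>-\tau$ independently with probability $1-p$. It erases the entries with $t\ge0$ that it covers. The rate is $\delta=1-p^\tau$, and $\tau=1$ gives independent erasures.

The letters $K$ and $c$ denote large and small positive constants that may change between lines. They and the $O(\cdot)$ terms may depend on $r,\mu,\gamma,\gamma_{\rm err},\delta,d$. They do not depend on $n$, $w$, $\tau$, or the time horizon.

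We use the matrix Hoeffding inequality [10, Theorem 1.3]. If $Z_i$ are independent, centered, Hermitian $N\times N$ matrices with $\|Z_i\|\le b_i$, then
$$\Pr\Big(\Big\|\sum_i Z_i\Big\|\ge s\Big)\le2N\exp\Big(-\frac{s^2}{8\sum_i b_i^2}\Big).\tag{1}$$

### B. First-order error recursion

Let $P=I-UU^\dagger$, let $\mathcal H$ be its range, and put $z_t=Pe_t$. For a scalar or vector sequence $f$, define
$$(Cf)_t=\sum_{s=t-w}^{t-1}C_{ts}f_s,\qquad C_{ts}=a_s^\dagger G_t^{-1}a_t,\qquad t\ge0,$$
and $(Cf)_t=0$ for $t<0$. This is the least-squares prediction of $f_t$ from the regressors $a_s$ in the window. Regularity gives $|C_{ts}|\le\mu/w$.

Let $D_t$ be the diagonal indicator matrix of the erased channels. With $^+$ denoting the pseudoinverse, define
$$F_tg=D_t(g-UU_\Psi^+g_\Psi).$$

**Lemma 1.** *Suppose $U_\Psi^\dagger U_\Psi\succeq\frac{1-\delta}2I$. Then $F_tU=0$ and $\|F_t\|\le K$. The restriction $\Pi_t$ of $PF_t$ to $\mathcal H$ is an orthogonal projection, and*
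$$\|z\|^2-z^\dagger\Pi_tz=\min_v\|(z-Uv)_\Psi\|^2,\qquad z\in\mathcal H.\tag{2}$$
*If also $\eta_t\le c$, then OLAP selects rank $r$ and*
$$e_t=F_t(Cz)_t+O(\eta_t^2+\|u_t\|).\tag{3}$$

*Proof:* The first two claims follow from $U_\Psi^+U_\Psi=I$ and $\|U_\Psi^+\|\le K$. Let $\mathcal N\subseteq\mathcal H$ consist of the vectors in $\mathcal H$ supported on $\Psi$. The orthogonal projection of $z$ onto $\mathcal N$ is $z'=(I-D_t)(z-UU_\Psi^+z_\Psi)$. Hence $F_tz+z'=z-UU_\Psi^+z_\Psi$. Applying $P$ gives $\Pi_tz=z-z'$, which proves the projection property and (2).

Write the stored window as $UA+E$, so that $AA^\dagger=G_t$ and $\|E\|\le\eta_t\sqrt w$. For small $\eta_t$, Weyl's inequality and $0<\gamma_{\rm err}<\gamma$ give $\hat r=r$. The matrix $\Sigma=(UA+E)(UA+E)^\dagger/w$ differs by $O(\eta_t)$ from $UG_tU^\dagger/w$, whose spectral gap is at least $1/\mu$. By the Davis–Kahan theorem [3], the dominant subspace of $\Sigma$ is the range of $\hat U=U+W$, where $U^\dagger W=0$ and $\|W\|=O(\eta_t)$.

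Invariance of this subspace means that $\Sigma\hat U=\hat U(U^\dagger\Sigma\hat U)$. Applying $P$ yields
$$PEA^\dagger/w=WG_t/w+O(\eta_t^2).$$
Therefore $Wa_t=(Cz)_t+O(\eta_t^2)$. Since $x_t=\hat Ua_t-Wa_t$, the fitted vector minus $x_t$ equals
$$Wa_t-\hat U\hat U_\Psi^+(Wa_t-u_t)_\Psi .$$
Here $\hat U\hat U_\Psi^+=UU_\Psi^++O(\eta_t)$, which proves (3) on the erased channels. On the observed channels, $e_t$ equals $u_t$. ∎

Put $\Xi_t=D_t-\mathbb ED_t$. Call instant $t$ *good* if $\|U^\dagger\Xi_tU\|\le(1-\delta)/2$. A good instant satisfies the hypothesis on $U_\Psi$ in Lemma 1. We set $\Pi_t=0$ at all other instants, including $t<0$.

**Lemma 2.** *Under $(\delta,\tau,d)$-correlated erasures, each instant $t\ge0$ is good with probability at least $1-Ke^{-cn}$, and $\|\mathbb E\Pi_t\|\le\delta+K/n$. If all channels have rate exactly $\delta$, then $\|\mathbb E\Pi_t-\delta I\|\le K/n$ on $\mathcal H$.*

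*Proof:* The matrix $U^\dagger\Xi_tU$ is a sum of at most $n$ independent centered terms, one per PMU, each of norm at most $d\mu/n$. The first claim follows from (1).

Let $z\in\mathcal H$ be a unit vector. At a good instant,
$$\|(z-Uv)_\Psi\|^2\ge(1-\delta)(1+\|v\|^2)-z^\dagger\Xi_tz-2\|v\|\|U^\dagger\Xi_tz\|-\tfrac{1-\delta}2\|v\|^2 .$$
Minimizing over $v$ and using (2) gives
$$z^\dagger\Pi_tz\le\delta+z^\dagger\Xi_tz+\tfrac2{1-\delta}\|U^\dagger\Xi_tz\|^2 .$$
The right side is always nonnegative, so this also holds when $t$ is not good. Now $\mathbb E\Xi_t=0$, and independence of the PMUs gives $\mathbb E\|U^\dagger\Xi_tz\|^2\le d\mu/n$. This proves the upper bound.

Taking $v=0$ in (2) gives $z^\dagger\Pi_tz\ge\|D_tz\|^2$ at good instants. When all rates equal $\delta$, it follows that $\mathbb Ez^\dagger\Pi_tz\ge\delta-Ke^{-cn}$. ∎

## III. Online Recovery with Correlated Erasures

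### A. Gain of the sliding window

Lemmas 1 and 2 show that errors pass repeatedly through $C$ and through a projection whose mean has norm about $\delta$ or less. We therefore bound the norm of $C$.

**Lemma 3.** *Let $h_t=a_t^\dagger G_t^{-1}a_t$. Every complex sequence $f$ satisfies*
$$\sum_{t=0}^{T-1}\frac{|f_t-(Cf)_t|^2}{1+h_t}\le\Big(r+1+\frac2{\sqrt3}\Big)\sum_{t=-w}^{T-1}|f_t|^2 .\tag{4}$$

*Proof:* By continuity, assume that no $f_t$ vanishes. Represent the instants by consecutive real intervals of lengths $|f_t|^2$, and set $a(y)=a_t/f_t$ on the interval of instant $t$. For a row vector $\theta$, a sum of terms $|f_t-\theta a_t|^2$ then becomes an integral of $|1-\theta a(y)|^2$.

Consider an interval $[\alpha,\beta]$ that contains a full window. With all integrals taken over this interval, define
$$N=\beta-\alpha,\qquad G=\int aa^\dagger,\qquad \bar a=\frac1N\int a,\qquad b=a-\bar a,$$
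$$Q=\min_\theta\int|1-\theta a|^2=N-N^2\bar a^\dagger G^{-1}\bar a,$$
$$X=\int(\beta-y)\,b^\dagger G^{-1}b\,dy,\qquad Y=\int(y-\alpha)\,b^\dagger G^{-1}b\,dy .$$
Since $\int b^\dagger G^{-1}b=r-N\bar a^\dagger G^{-1}\bar a$, we have
$$Q=X+Y-(r-1)N,\qquad 0\le Y\le rN.\tag{5}$$

Put $k(y)=a(\beta)^\dagger G^{-1}b(y)$ and $p(y)=N\bar a^\dagger G^{-1}a(y)$. The function $p$ is the orthogonal projection of the constant $1$ onto the span of the coordinates of $a$. Hence $\int|1-2p|^2=N$.

Except at finitely many points, $\partial_\beta G=a(\beta)a(\beta)^\dagger$ and $\partial_\beta\bar a=(a(\beta)-\bar a)/N$. Thus
$$\partial_\beta X=\int b^\dagger G^{-1}b+\frac2N\operatorname{Re}\int(\beta-y)\,\bar a^\dagger G^{-1}b-\int(\beta-y)\Big(|k|^2+\frac2N\operatorname{Re}k\Big).$$
The first term is $r-\frac1N\int p$. The second is $\frac2{N^2}\operatorname{Re}\int(\beta-y)p-\frac1N\int p$. The third contributes at most $1/2$, because $|k|^2+\frac2N\operatorname{Re}k\ge-N^{-2}$. Adding these and using Cauchy–Schwarz,
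$$\partial_\beta X\le r+\frac1{N^2}\operatorname{Re}\int(y-\alpha)(1-2p)\le r+\frac1{\sqrt3}.\tag{6}$$
Reflecting the real line gives $-\partial_\alpha Y\le r+1/\sqrt3$.

Now slide the window by first adding instant $t$ and then removing instant $t-w$. By the rank-one least-squares update, the addition increases $Q$ by the $t$th term on the left of (4). By (5) and (6), this increase is at most the change in $Y$ plus $(1+1/\sqrt3)|f_t|^2$. During the removal, the change in $Y$ plus $(r+1/\sqrt3)|f_{t-w}|^2$ is nonnegative.

Sum both inequalities over $t$. The changes in $Y$ telescope. The initial value of $Y$ is nonnegative, and by (5) its final value is at most $r\sum|f_s|^2$, summed over the instants not yet removed. Thus each $|f_s|^2$ has total coefficient at most $r+1+2/\sqrt3$. ∎

Since $h_t\le\mu/w$ and $1+2/\sqrt3<2.2$, Lemma 3 gives the $\ell_2$ operator bound
$$\|C\|\le1+\sqrt{r+2.2}\qquad\text{for }w\ge K.\tag{7}$$
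It extends to vector sequences coordinate by coordinate.

### B. Recovery guarantee

**Theorem 1.** *Fix $r,\mu,\gamma,d$, a threshold $\gamma_{\rm err}\in(0,\gamma)$, and*
$$\delta<\frac1{1+\sqrt{r+2.2}}.$$
*There are constants $K,c>0$ with the following property. Let $n\ge K$ and $w\ge K\tau$, let the stream be $(\mu,\gamma)$-regular, and let the erasures be $(\delta,\tau,d)$-correlated. Then for every $T\ge1$ and every $0<R\le cw$,*
$$\Pr\Big(\sum_{t=-w}^{T-1}\|e_t\|^2>R\Big)\le\frac KR\sum_{t=-w}^{T-1}\|u_t\|^2+KTe^{-cn}.\tag{8}$$

*Proof:* For a random sequence, write $\|f\|_T^2=\mathbb E\sum_{t<T}\|f_t\|^2$. Let $\mathcal F_t$ be generated by the erasures up to instant $t$. We first study the linear recursion
$$\hat z_t=\Pi_tg_t+b_t,\qquad g=C\hat z,\tag{9}$$
where $b_t\in\mathcal H$ is $\mathcal F_t$-measurable.

Let $C_1$ be the part of $C$ with lags $1,\dots,\tau-1$, and put $g^0=g-C_1\hat z$. Then $g_t^0$ is $\mathcal F_{t-\tau}$-measurable, and
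$$\|C_1\hat z\|_T\le\frac{\mu\tau}w(\|g\|_T+\|b\|_T).$$
The vectors $\xi_t=(\Pi_t-\mathbb E\Pi_t)g_t^0$ satisfy $\mathbb E[\xi_t\mid\mathcal F_{t-\tau}]=0$. They are therefore orthogonal in mean square within each residue class modulo $\tau$. Splitting into these classes gives
$$\|C\xi\|_T^2\le\tau\sum_{t,s}|C_{ts}|^2\,\mathbb E\|\xi_s\|^2\le\frac{\mu^2\tau}w\|g^0\|_T^2 .$$
Apply $C$ to the identity $\hat z=(\mathbb E\Pi)g^0+\xi+\Pi C_1\hat z+b$. By Lemma 2,
$$\|g\|_T\le\Big(\delta\|C\|+K/n+K\sqrt{\tau/w}\Big)\|g\|_T+K\|b\|_T .$$
By (7), the factor in parentheses is bounded by a constant less than one when $n$ and $w/\tau$ are large. Hence
$$\|g\|_T\le K\|b\|_T.\tag{10}$$

We return to OLAP. Put $\chi_t=1$ and $\eta_t=0$ for $t<0$. For $t\ge0$, let $\chi_t$ be the indicator that instants $0,\dots,t$ are good and $\sum_{s<t}\|e_s\|^2\le R$. This sequence is nonincreasing, and $\chi_t\eta_t^2\le R/w$. Consequently,
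$$\|\chi\eta^2\|_T\le\sqrt{R/w}\,\|\chi e\|_T .$$

Take $b_t=\chi_t(z_t-\Pi_t(Cz)_t)$ in (9). Then $\hat z_t=z_t$ whenever $\chi_t=1$, and (3) gives $\|b\|_T\le K\|u\|_T+K\|\chi\eta^2\|_T$. Using (3) again, together with (10),
$$\|\chi e\|_T\le K\|u\|_T+K\sqrt{R/w}\,\|\chi e\|_T .$$
For $R\le cw$, this implies $\|\chi e\|_T\le K\|u\|_T$.

Suppose all instants are good and the total squared error exceeds $R$. Then $\chi_t=1$ at the first instant where the running sum exceeds $R$, so $\sum_t\chi_t\|e_t\|^2>R$. Markov's inequality and Lemma 2 now give (8). ∎

Thus, when the total measurement error is small, OLAP amplifies it by a factor that does not depend on $n$, $w$, or $T$. The horizon may be exponentially long in $n$.

### C. Exponential forgetting

Consider the variant of OLAP that keeps all past samples and multiplies the sample at lag $\ell$ by $\sqrt{\omega_\ell}$, where $\omega_\ell=(1-1/w)^\ell$. Discounting of this kind is standard in incremental SVD [1], [2]. Insert the weights $\omega_{t-s}$ into the definitions of $G_t$, $\eta_t^2$, and $C_{ts}$, summing over all $s<t$. Define regularity with this $G_t$.

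**Corollary 1.** *For this variant, Theorem 1 holds for every $r$ and every $\delta<1/2$.*

*Proof:* Let $Q_t=\min_\theta\sum_{s\le t}\omega_{t-s}|f_s-\theta a_s|^2$. The least-squares update gives
$$Q_t=(1-1/w)Q_{t-1}+\frac{|f_t-(Cf)_t|^2}{1+h_t}.$$
So the left side of (4) is at most $Q_{T-1}+\frac1w\sum_{t=0}^{T-2}Q_t$. Taking $\theta=0$ and summing the geometric series bounds this by $\sum_s|f_s|^2$. Hence $\|C\|\le1+\sqrt{1+\mu/w}$, which replaces (7). The other steps use only $\omega_\ell\le1$ and $\sum_{\ell\ge1}\omega_\ell\le w$. ∎

## IV. Instability of Online Recovery

### A. Short bursts and independent erasures

**Theorem 2.** *Fix $r\ge2$ and*
$$\frac1{1+\sqrt r}<\delta<1 .$$
*There exist $\mu,\gamma>0$ and, for each $\gamma_{\rm err}\in(0,\gamma)$, constants $K,c>0$ with the following property. Whenever $n\ge K$ and $w\ge K\tau$, there is a non-degenerate $(\mu,\gamma)$-regular stream for which the statement below holds.*

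*Let the erasures follow the temporal model with burst length $\tau$ and rate $\delta$, either independently in all channels or in channel 1 alone. For each $\epsilon\in(0,1/2]$, put $T=\lceil Kw\log(1/\epsilon)\rceil$. There is a measurement error with $\|u_t\|\le\epsilon$ for $t<0$ and $u_t=0$ for $t\ge0$ such that, with probability at least*
$$1-KT\big(ne^{-cw/\tau}+e^{-cn}\big),\tag{11}$$
*some window before instant $T$ is recovered with relative Frobenius error greater than $c$.*

The stream excites its $r$ modes in turn. Each excitation also causes a short transient in the other modes. When a mode returns, its previous excitation has just left the window, so OLAP must extrapolate from $r-1$ transients. We choose the transient to have the same shape as the error that this extrapolation produces.

*Proof: Step 1 (the stream).* Put $m=r-1$. The assumption on $\delta$ is equivalent to $m\delta^2>1-2\delta$. We can therefore fix $H_0$ such that
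$$\lambda^2:=m\delta^2\int_1^{H_0}y^{2\delta-2}\,dy>1 .$$
Let $H>H_0$ be a large constant, chosen in Step 2. Define
$$\phi(y)=\frac\delta\lambda\,y^{\delta-1}\ \text{ on }[1,H_0],\qquad \phi(y)=0\ \text{ on }(H_0,H].$$
Then $0\le\phi<1$ and $m\int\phi^2=1$. Index the coordinates of $\mathbb R^r$ modulo $r$. Let $b_j(y)$ have coordinate $j$ equal to $1$ and all other coordinates equal to $\phi(y)$.

Put $L=\lfloor w/(r-\frac12)\rfloor$, $k=\lfloor L/3\rfloor$, $\Delta=(H-1)/k$, and $y_i=1+i\Delta$. *Pulse $j$* consists of the instants $jL+i$ with $0\le i<k$. Set
$$a_{jL+i}=\frac{b_j(y_i)}{2\sqrt r},$$
and set $a_t=0$ between pulses. Let $U$ consist of the first $r$ columns of the unitary Fourier matrix. Its rows have squared norm $r/n$, and any $r$ of them are independent.

For large $w$ we have $mL+k\le w\le rL-k$. During pulse $j$, the window therefore contains pulses $j-m,\dots,j-1$, the elapsed part of pulse $j$, and no other nonzero sample. At its $i$th instant, $\Gamma_i:=4r\Delta G_t$ equals $\Gamma(y_i)+O(\Delta)$, where
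$$\Gamma(y)=\sum_{l=1}^m\int_1^Hb_{j-l}b_{j-l}^T+\int_1^yb_jb_j^T .$$
The $(j,j)$ entry of $\Gamma(y)$ is $y$. Every other entry of row $j$ equals
$$\beta(y)=\int_1^H\phi+\frac{m-1}m+\int_1^y\phi ,$$
which is bounded independently of $H$. The remaining $m\times m$ block has eigenvalue
$$\kappa(y)=\int_1^H(1+(m-1)\phi)^2+m\int_1^y\phi^2\ge H-1$$
on the all-ones vector. On the orthogonal complement of that vector, it has eigenvalue $\int_1^H(1-\phi)^2\ge H-H_0$.

Thus $\Gamma(1)$ is positive definite for large $H$. Every window contains $m$ consecutive complete pulses, and $1/\Delta$ is of order $w$. The stream is therefore regular, with constants that depend only on $r$, $\delta$, and $H$. The same holds after any sufficiently small uniform perturbation of the $a_t$.

*Step 2 (growth of the averaged recursion).* Consider the scalar recursion $z_t=\delta(Cz)_t$ as $\Delta\to0$. Within pulse $j$, the moment vector $v=\Delta\sum bz$, summed over the window, follows
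$$v'=\delta b_jg,\qquad g=b_j^T\Gamma^{-1}v.\tag{12}$$
We analyze (12) here and compare it with OLAP in Step 3.

Let $S$ be coordinate $j$ of $v$, and let $V$ be the sum of its other coordinates. The structure of $\Gamma$ reduces (12) to
$$S'=\delta g,\qquad V'=m\delta\phi g,\qquad g=\frac{(\kappa-m\beta\phi)S+(y\phi-\beta)V}{y\kappa-m\beta^2}.\tag{13}$$
Pulse $j$ leaves behind the two moments $A_j=\int_1^H\delta g$ and $B_j=\int_1^H\delta\phi g$. Its initial conditions are
$$S(1)=\sum_{l=1}^mB_{j-l},\qquad V(1)=\sum_{l=1}^m\big(A_{j-l}+(m-1)B_{j-l}\big).$$
Hence a fixed real $2m\times2m$ matrix $\Phi$ maps the moments of pulses $j-m,\dots,j-1$ to those of pulses $j-m+1,\dots,j$. Start from the vector $\xi_0$ with $A_{-l}=\int\phi$ and $B_{-l}=1/m$ for $1\le l\le m$. It corresponds to the error profile $\phi$.

For the rest of this step, $H\to\infty$ and the implied constants do not depend on $H$. Put $\delta'=(1+\delta)/2$. Suppose the preceding $m$ pulses satisfy
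$$B>0,\qquad |A|\le H^{\delta'}B,\tag{14}$$
as they do initially. Normalize $S(1)=1$, so that $V(1)=O(H^{\delta'})$. Since $\beta$ and $y\phi$ are bounded, (13) gives
$$yg=(1+O(1/H))S+O(|V|/H).$$
Gronwall's inequality bounds $S$ and $V/H^{\delta'}$ on $[1,H_0]$, and $V$ is constant afterwards. On all of $[1,H]$ we therefore have
$$(y^{-\delta}S)'=O\Big(\frac1{yH}\Big)y^{-\delta}S+O(H^{\delta'-1})\,y^{-1-\delta}.$$
Both coefficients have integrals tending to zero. So $S=(1+o(1))y^\delta$ and $g=(1+o(1))y^{\delta-1}$ uniformly. Because $\delta y^{\delta-1}=\lambda\phi$ on $[1,H_0]$,
$$B_j=\frac{\lambda+o(1)}m,\qquad A_j=O(H^\delta).$$
Fix $\lambda_1\in(1,\lambda)$, and then fix $H$ large. Condition (14) is preserved and
$$B_j\ge\frac{\lambda_1}m\sum_{l=1}^mB_{j-l}.\tag{15}$$
It follows that $\|\Phi^j\xi_0\|\ge c\lambda_1^{j/m}$.

*Step 3 (comparison with OLAP).* Let $\zeta>0$ be a small constant, chosen in Step 4. Perturb the $a_t$ generically, by a uniformly small amount, so that the stream becomes non-degenerate. We keep the notation $C$ for the operator of the unperturbed stream. The perturbation can be chosen to change each coefficient by at most $\zeta/(2w)$.

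If all channels lose data, let $q$ be a unit vector in $\mathcal H$. If only channel 1 does, let $q$ be the first coordinate vector. For $t<0$ put $u_t=\epsilon\,(a_t)_0\,q$, where $(a_t)_0$ is coordinate $0$ of the perturbed $a_t$.

In the single-channel case, every $e_t$ is a multiple of $q$. Moreover, $F_tq=q$ when channel 1 is erased and $F_tq=0$ otherwise, and $F_tP=F_t$. In this case we redefine $\mathcal H=\mathbb C$, let $z_t$ be the error in channel 1, and let $\Pi_t$ be its erasure indicator.

In both cases, $\|z_t\|\le\|e_t\|\le K\|z_t\|$ for $t<0$ and at good instants. For the all-channel case at $t\ge0$, this holds because $e_t$ is supported on the erased channels and $\|U_{\Psi^c}\|^2\le(1+\delta)/2$.

Let $\mathcal E$ be the event that all instants in $[0,T)$ are good and that all partial sums within the pulses in $[0,T)$ satisfy
$$\Big\|\sum_{i'<i}(\Pi_{jL+i'}-\delta I)\Big\|\le\zeta k.\tag{16}$$
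By Lemma 2, the means contribute at most $\zeta k/2$ for large $n$. Split the centered terms into $\tau$ residue classes. Each class has at most $2k/\tau$ terms, and they are independent. Applying (1) at level $\zeta k/(2\tau)$ to each partial sum of each class shows that $\mathcal E$ has probability at least (11).

Assume that $\mathcal E$ holds. Suppose, for a contradiction, that $\eta_t\le c_0$ for all $0\le t\le T$, where $c_0$ is small in terms of $\zeta$. Lemma 1 then gives
$$z_t=\Pi_t(Cz)_t+\varrho_t,\qquad\|\varrho_t\|\le\zeta\max_{s<t}\|z_s\|.\tag{17}$$
Let $X_j\in\mathcal H^{2m}$ list the actual moments $\Delta\sum z_t$ and $\Delta\sum\phi z_t$ of pulses $j-m,\dots,j-1$. Put
$$M_j=\max_{0\le i\le j}\|X_i\|,\qquad Z_j=\max_{t<(j+1)L}\|z_t\| .$$
For large $w$ and a small enough perturbation, $X_0$ is within $\zeta\epsilon$ of $\frac{\epsilon}{2\sqrt r}\xi_0$ tensored with a unit vector.

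Within pulse $j$, the actual moment vector $v_i\in\mathcal H^r$ starts from the same linear function of $X_j$ as in Step 2. With $t=jL+i$, it satisfies
$$v_{i+1}=v_i+\Delta\, b_j(y_i)(\Pi_tg_i+\varrho_t),\qquad g_i=b_j(y_i)^T\Gamma_i^{-1}v_i.\tag{18}$$
Between pulses, $(Cz)_t=0$. For $t<0$, we have $\|z_t\|\le\epsilon\le K\|X_0\|$. The discrete Gronwall inequality, applied to each pulse, gives $Z_j\le KM_j+K\zeta Z_j$. Hence $Z_j\le KM_j$.

The increments of $v_i$ are thus $O(\Delta M_j)$. Those of $\Gamma_i^{-1}$ are $O(\Delta)$, and $\phi$ has bounded variation. So the sequence $b_j(y_i)g_i$ has supremum and total variation $O(M_j)$. By (16) and summation by parts, replacing $\Pi_t$ with $\delta I$ changes each partial sum of (18) by $O(\zeta M_j)$. The terms $\varrho_t$ contribute the same order. What remains is the Euler scheme for (12), whose coefficients have bounded variation. A second use of Gronwall's inequality gives
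$$\|X_{j+1}-\Phi X_j\|\le K(\zeta+\Delta)M_j,\tag{19}$$
where $K$ does not depend on $\zeta$.

*Step 4 (persistence of the growth).* We use the standard unstable-cone argument. Choose $\rho\in(1,\lambda_1^{1/m})$ that is not the modulus of an eigenvalue of $\Phi$. Split $\mathbb R^{2m}$ into the invariant subspaces belonging to eigenvalues of modulus above and below $\rho$, and denote the components by $+$ and $-$. By Step 2, $\xi_0^+\ne0$.

Choose Euclidean norms on the two subspaces so that, for some $\nu>0$, $\Phi$ expands the first by at least $\rho+\nu$ and the second by at most $\rho-\nu$. Rescale the second norm so that $\|\xi_0^-\|\le\frac12\|\xi_0^+\|$. The bounds on $\Phi$ remain valid after tensoring with $\mathcal H$.

For small $\zeta$ and $\Delta$, (19) yields by induction
$$\|X_j^-\|\le\|X_j^+\|,\qquad\|X_{j+1}^+\|\ge\rho\|X_j^+\| .$$
Indeed, the induction hypothesis implies $M_j\le K\|X_j^+\|$, so each component of the error in (19) is at most $\nu\|X_j^+\|$.

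Thus $\|X_j\|\ge c\epsilon\rho^j$ whenever $jL\le T$. Cauchy–Schwarz also gives $\|X_j\|\le K\eta_{jL}\le Kc_0$. These bounds conflict when the constant in $T$ is large enough. Hence $\eta_t>c_0$ for some $t\le T$. Since $\|x_s\|\le1$, the relative Frobenius error of that window exceeds $c_0$. ∎

The initial window in this example is itself exactly of rank $r$, in a slightly different subspace. The instability is therefore triggered by an arbitrarily small subspace change. It is not caused by a lack of information. When only channel 1 loses data, any $r$ of its observed samples with $t\ge0$ determine it exactly from the other channels.

Let $\delta^*(r)$ be the supremum of the rates for which the conclusion of Theorem 1 holds for all $\mu,\gamma,d$ and all $\gamma_{\rm err}\in(0,\gamma)$. In Theorem 2, take $\tau=1$, fix a small $\epsilon$, and let $n=w\to\infty$. This contradicts (8) when $R$ is a small multiple of $w$. Hence
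$$\boxed{\ \frac1{1+\sqrt{r+2.2}}\le\delta^*(r)\le\frac1{1+\sqrt r}\qquad(r\ge2).\ }\tag{20}$$

### B. Bursts comparable to the window

The burst length does not appear in (20), because the window is assumed to be much longer than the bursts. The next example shows that this assumption is needed.

**Proposition 1.** *Let $n\ge4$, $0<\alpha<1$, and $k=\lceil\tau/2\rceil$. Suppose an integer $L\ge k+\tau$ satisfies $2L+k\le w\le3L-k$. There is a regular rank-two stream with $\mu=O(w/(\tau\alpha^2))$ and $\gamma=\alpha/(3+3\alpha^2)$ that has the following property.*

*Let $0<\gamma_{\rm err}<\gamma$, and let channel 1 alone follow the temporal model at rate $\delta\in(0,1)$. Put $\pi_0=\frac\delta2(1-\delta)^{3/2}$. For each fixed $J\ge1$, an error $\epsilon$ on $k$ suitable initial entries produces, with probability at least $\pi_0^J$, errors of size $(1+o(1))\alpha^{-J}\epsilon$ on $k$ entries before instant $2JL$, as $\epsilon\to0$.*

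*Proof:* Take $U$ as before. Use pulses of length $k$ starting at the multiples of $L$, with zeros between them. On each pulse $2a_t$ is constant, and it cycles through
$$b_0=(1,0),\quad b_1=(1,\alpha),\quad b_2=(0,1),\quad b_3=(\alpha,1).$$
Every window contains two consecutive complete pulses and meets at most three. Hence $\det(4G_t)\ge k^2\alpha^2$ and $\operatorname{tr}(4G_t)\le3k(1+\alpha^2)$. These bounds give the stated $\mu$ and $\gamma$.

Place the error $\epsilon$ on channel 1 during pulse $-2$. A pulse is entirely erased with probability at least $1-p^{\tau-k+1}\ge\delta/2$. It is entirely observed with probability $p^{\tau+k-1}\ge(1-\delta)^{3/2}$. Erasures in different pulses are independent. So with probability at least $\pi_0^J$, the even pulses among $0,\dots,2J-1$ are erased and the odd ones are observed.

For even $j$ we have $b_j=(b_{j-1}-b_{j-2})/\alpha$, and pulses $j-2$ and $j-1$ are the only earlier pulses in the window. If their errors are the constants $z$ and $0$, least squares fits them exactly and predicts $-z/\alpha$. Storing this prediction does not change the fit, so the prediction persists throughout pulse $j$. By (3), the error on pulse $2J-2$ is $(-1/\alpha)^J\epsilon+O(\epsilon^2)$ for fixed $J$. ∎

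Choose $\alpha^2<\pi_0$. The error energy is then amplified by about $\alpha^{-2J}$ with probability at least $\pi_0^J$. This contradicts (8) when first $J$ and then $n$ are taken large. Thus, if $\tau/w$ is a small fixed constant, no positive rate gives the guarantee (8) for all regular rank-two streams.

## V. Numerical Examples

The numbers in this section are derived analytically. Table I evaluates (20), with the bounds rounded outward.

TABLE I. Bounds on the erasure tolerance $\delta^*(r)$

| Rank $r$ | 2 | 4 | 8 | 16 |
|---|---|---|---|---|
| Lower bound | 0.327 | 0.286 | 0.238 | 0.189 |
| Upper bound | 0.415 | 0.334 | 0.262 | 0.200 |

### A. Rank eight with a 1% rank threshold

Reference [4] approximates its PMU data by rank eight and runs OLAP with $\gamma_{\rm err}=1\%$. We verify that, for $r=8$ and $\delta=1/3$, Theorem 2 holds with $\gamma=0.011$. It then applies at this threshold when the window is sufficiently long.

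Take $H_0=27$ and $H=8000$. Then $\lambda^2=14/9$ and $\phi=y^{-2/3}/\sqrt{14}$ on $[1,27]$. Also,
$$2.46\le\beta\le4.07,\qquad y\phi\le0.81,\qquad\kappa\ge7999 .$$
Replace (14) by $B>0$ and $0\le A\le140B$, which holds initially. Normalize $S(1)=1$, so that $0\le V(1)\le146$.

As long as $g\ge0$, (13) gives $g\le S/(y-0.015)$. Hence $S\le1.006\,y^{1/3}$, $g\le1.03\,y^{-2/3}$, and $V\le148$. Substituting these bounds back into (13) gives
$$yg\ge0.999\,(S-0.076).$$
So $g$ stays positive, and integration gives $g\ge0.92\,y^{-2/3}$ on $[1,27]$. Therefore
$$7B_j\ge0.92\lambda>1.14,\qquad 0\le A_j\le19.2<140B_j .$$
This proves (15) with $\lambda_1=1.14$.

The least eigenvalue of $\Gamma(1)$ is at least $(\kappa(1)-7\beta(1)^2)/(\kappa(1)+1)>0.99$. The Gram matrix of any window is dominated by that of eight consecutive pulses. In the limit, the latter has nonnegative entries and row sums $\int(1+7\phi)^2<8030$. Since $\sqrt{0.99/8030}>0.011$, the claim follows.

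### B. A thirty-sample window

The values $w=30$, $\tau=5$, and $\gamma_{\rm err}=1\%$ all occur in the experiments of [4]. Proposition 1 applies to them with $k=3$, $L=12$, and $\alpha=1/30$, for which $\gamma>0.011$. Erasing three suitably placed entries of one channel in every 24 instants multiplies a small error by about thirty each time. For random bursts, the condition $\alpha^2<\pi_0$ already holds at $\delta=0.3\%$.

## VI. Conclusion and Discussions

Block completion tolerates erasure rates tending to one. For regular data, many channels, and long windows, the worst-case tolerance of OLAP is only $1/(1+\sqrt r)-O(r^{-3/2})$ for $r\ge2$. The loss comes from feeding estimates back through a window that forgets abruptly. Exponential forgetting raises the guaranteed tolerance to $1/2$ at every rank.

We have not closed the gap in (20). The results are also local, and they do not describe OLAP after its error reaches a fixed size. The unstable streams are synthetic, so recorded PMU data may behave much better. Finally, the construction in Theorem 2 needs worse conditioning and longer windows as $\delta$ approaches $1/(1+\sqrt r)$. The exact tolerance for a prescribed condition number remains open.
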